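# Estimating the degree distribution of a sparse network without recovering its edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Claims that a network has hubs, or is scale-free, are claims about its degree distribution. We study how many observations are needed to learn this distribution in a Gaussian graphical model. There are $p$ variables and $n\ge p^\alpha$ observations, for a fixed $\alpha>0$. The average degree is bounded, and the edges are weak: the absolute partial correlations at each node sum to at most $n^{-3/10}$. Let $\kappa$ be the minimal edge strength, and let $\omega$ be the power of a level $1/p$ test against an edge of that strength.

When the edges have a known and essentially common strength, the degree distribution can be estimated consistently if and only if $\omega\log p\to\infty$. The transition is at $\sqrt n\,\kappa=\sqrt{2\log p}-\{1+o(1)\}\sqrt{2\log\log p}$. At this point no method is guaranteed to recover more than a vanishing fraction of the edges. For unknown and unequal strengths, the transition also lies below $\sqrt{2\log p}$ by an amount of order $\sqrt{\log\log p}$.

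For a known common strength with $n\kappa^2=2r\log p$ and a degree bound between $\log p$ and $p^{o(1)}$, we find the critical $r$ for the average of every function of the degree that has polynomial growth. The first three moments become estimable at $r=0$, $1/4$ and $1/3$, and the $k$th moment, for $k\ge3$, at $(\sqrt{k+1}-1)^2/k$. No non-polynomial average is estimable when $r<1$.

## 1. Introduction

Sparse Gaussian graphical models are a standard way of turning multivariate data into a network. Often the main interest is in the architecture of that network: how unequal the degrees are, whether hubs are present, and whether the degrees follow a power law [1]. Several estimators are designed with such an architecture in mind [2, 11, 12, 17]. Yet the prevalence of power laws is disputed even for networks that are observed directly [3].

The hubs weighted graphical lasso of McGillivray, Khalili and Stephens [12] shows where the statistical difficulty lies. That paper distinguishes networks with a class of hubs from scale-free networks. It also compares two microbial communities through summaries of their estimated graphs, such as the density and the global clustering coefficient. Its theory assumes that the eigenvalues of the precision matrix are at most a constant $\tau_2$, and that its non-zero entries are at least a constant $\tau_3$ in absolute value. The squared entries of a row sum to at most $\tau_2^2$, so these assumptions bound every degree by $\tau_2^2/\tau_3^2$. Under a bounded spectrum, a node of large degree must therefore have weak edges, and weak edges may be impossible to recover. We ask what can still be learned about the degrees.

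Recovering a graph of bounded degree takes order $\kappa^{-2}\log p$ observations [13, 18]. Neykov, Lu and Liu [14] studied tests of graph properties, including the maximum degree, and found critical signal strengths of the same order, up to constants. Individual hubs can be sought by screening [8] or by spectral methods [16], and properties of trees can be tested through covariance queries [4]. To our knowledge, it was not known whether the degree distribution is easier to learn than the graph, or which of its features can be learned first.

The closest results concern other sampling models. Degree distributions and subgraph counts have been estimated from sampled networks [10, 20] and from noisy networks [6]. Jana, Polyanskiy and Wu [9] showed that the frequency profile of a population of size $p$ can be estimated from a subsample whose relative size is much larger than $1/\log p$.

We give sharp answers for sparse networks with weak edges. Theorem 1 locates the threshold for the whole degree distribution, strictly below the threshold for recovering a positive fraction of the edges. Theorem 2 describes what happens further down. There, for edges of a known common strength, the moments of the degree distribution become estimable one at a time, through an infinite sequence of sharp transitions, and no other degree average is estimable.

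Theorem 1 is a network counterpart of [9]. We borrow the minimum distance and analytic continuation arguments of [9, 15], the moment-matched Poisson mixtures of [19], and the calibration of rare and weak signals of [7]. Three difficulties are specific to networks. The sample correlations are dependent. Edges of unknown strengths are detected with unknown probabilities. Finally, all hubs share one pool of candidate neighbours, so the lower bounds do not factor over nodes.

Section 2 fixes the notation and Section 3 defines the estimators. Section 4 states the main results, and Section 5 applies them to scale-free structure and to the clustering coefficient. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Problem Setup

We observe $n$ independent vectors from $N_p(0,\Sigma)$. The precision matrix is $\Theta=\Sigma^{-1}=(\theta_{ij})$, and the partial correlations are $\rho_{ij}=-\theta_{ij}/(\theta_{ii}\theta_{jj})^{1/2}$ for $i\ne j$. Nodes $i$ and $j$ are adjacent, written $i\sim j$, when $\rho_{ij}\ne0$. With $d_i$ the degree of node $i$, our targets are the degree distribution and the degree averages
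$$\pi(k)=\frac1p\,\#\{i:d_i=k\},\qquad A_g=\frac1p\sum_{i=1}^p g(d_i).$$

Let $x_i\in\mathbb R^n$ hold the observations of variable $i$. The standardized sample correlations and edge strengths are
$$Z_{ij}=\sqrt n\,\frac{\langle x_i,x_j\rangle}{\|x_i\|\,\|x_j\|},\qquad \mu_{ij}=\sqrt n\,\rho_{ij}.$$
Throughout, $p\to\infty$ and $n\ge p^\alpha$ for a fixed $\alpha>0$, so $n$ may be much smaller than $p$. The number $\mu=\sqrt n\,\kappa\in(0,\log p]$ will be a lower bound for $|\mu_{ij}|$ on edges.

Let $\xi$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Define $t$, $\omega(\cdot)$ and $\omega$ by
$$P(|\xi|>t)=\frac1p,\qquad \omega(x)=P(|x+\xi|>t),\qquad \omega=\omega(\mu). \tag{1}$$
Then $t^2=2\log p-\log\log p+O(1)$. Thresholding $|Z_{ij}|$ at $t$ produces about one false edge per node and retains a fraction of about $\omega$ of the weakest true edges.

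A quantity is *estimable* over a class of networks if some estimator has an error that tends to zero in probability, uniformly over the class.

## 3. Estimators of the Degree Distribution and Its Moments

Our main estimator does not select a graph. It estimates the generating function of $\pi$ near the point 1 and then extrapolates.

Choose a damping constant $\eta\in[(\log p)^{-1/2},1/3]$, a bound $\Gamma\ge1$, and an even weight function $w$ that vanishes on $[-t,t]$ and satisfies $|w|\le\Gamma$. Put $W(x)=E\,w(x+\xi)$. The weights should count each true edge about once on average:
$$1-3\eta\le W(\mu_{ij})\le1-\eta\qquad\text{whenever } i\sim j. \tag{2}$$
If all edges have strength $\mu$, we take
$$w(z)=(1-2\eta)\,\omega^{-1}1\{|z|>t\},\qquad \eta=(\omega\log p)^{-1/2},\qquad \Gamma=\omega^{-1}. \tag{3}$$
For unknown strengths, the Appendix constructs an oscillating weight function that satisfies (2) without reference to $\mu$.

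Let $s_0=\eta/(2\Gamma)$. For complex $s$ with $|s|\le s_0$, define
$$h_s(z)=1-\eta1\{|z|>t\}-s\,w(z),\qquad b(s)=\eta+s\,p\,W(0),$$
$$\widehat G(s)=\frac{e^{b(s)}}p\sum_{i=1}^p\ \prod_{j\ne i}h_s(Z_{ij}). \tag{4}$$
The damping keeps every product bounded by one, even at a hub. The factor $e^{b(s)}$ removes the effect of the false edges. We define $\widehat\pi$ as a minimizer of
$$\int_0^{2\pi}\Big|\widehat G(s_0e^{\mathrm i u})-\sum_{k=0}^{p-1}a(k)\,(1-s_0e^{\mathrm i u})^k\Big|^2\,du \tag{5}$$
over non-negative vectors $a$ with $\sum_ka(k)\le1$. This is a convex quadratic program.

For moments we use bias-corrected star counts, in the spirit of [6]. Given a threshold $\tau$, put $B_{ij}=1\{|Z_{ij}|>\tau\}$. Let $\omega_0$ be the exact mean of $B_{ij}$ for two independent Gaussian variables, and let $\omega_1=P(|\mu+\xi|>\tau)$. Define
$$T_j=\sum_{i=1}^p\ \sum_{l_1,\dots,l_j}\ \prod_{a=1}^j(B_{il_a}-\omega_0), \tag{6}$$
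where $l_1,\dots,l_j$ are distinct and different from $i$. Then $T_j/(p\omega_1^j)$ estimates the average of $(d_i)_j=d_i(d_i-1)\cdots(d_i-j+1)$.

## 4. Theoretical Properties

Fix a constant $\bar d\ge2$. We use the following conditions.

*Condition 1:* $|\mu_{ij}|\ge\mu$ whenever $i\sim j$.

*Condition 2:* $p^{-1}\sum_id_i\le\bar d$, and $\sum_{j\ne i}|\mu_{ij}|\le n^{1/5}$ for every $i$.

*Condition 3:* $|\mu_{ij}|\le(1+n^{-1/4})\mu$ whenever $i\sim j$.

Let $\mathcal N(\mu)$ be the class of precision matrices that satisfy Conditions 1 and 2. Let $\mathcal N_0(\mu)$ be the subclass that also satisfies Condition 3. Condition 2 says that the network is sparse and its edges are weak. It allows hubs of degree up to about $n^{1/5}/\mu$, and it leaves the rest of the topology, the signs and the variances unrestricted. Every impossibility result below also holds for any larger class.

**Theorem 1.** *(Degree distribution)*

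**(a)** *If $\omega\log p$ is bounded, then $\pi(0)$ is not estimable over $\mathcal N_0(\mu)$, even if the graph is known to be a forest.*

**(b)** *If $\omega\log p\to\infty$, then the estimator (5) with the weights (3) satisfies*
$$\sup_{\mathcal N_0(\mu)}E\|\widehat\pi-\pi\|_1=O\{(\omega\log p)^{-1/2}\}.$$

**(c)** *There are an absolute constant $c>0$ and weights depending only on $p$ such that, if $\mu\ge t-c\sqrt{\log\log p}$, then*
$$\sup_{\mathcal N(\mu)}E\|\widehat\pi-\pi\|_1\to0.$$

Thus $\pi$ is estimable over $\mathcal N_0(\mu)$ exactly when $\omega\log p\to\infty$. The transition is at
$$\mu=\sqrt{2\log p}-\{1+o(1)\}\sqrt{2\log\log p}.$$
Over $\mathcal N(\mu)$, it lies between $t-\sqrt{2\log\log p}$ and $t-c\sqrt{\log\log p}$. Parts (b) and (c) both include sequences with $\omega\to0$, for which the edges cannot be found.

**Proposition 1.** *Suppose that $\omega\to0$. There is a prior on $\mathcal N_0(\mu)$, supported on forests with at least $p/10$ edges, under which every estimated graph with at most $Cp$ edges contains $o(p)$ true edges in expectation. Here $C$ is any fixed constant.*

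This is the analogue of the known threshold for variable selection in the Gaussian sequence model [5].

We now take $\mu^2=2r\log p$ for a fixed $r>0$. Thus $r$ is the sample size as a fraction of $2\kappa^{-2}\log p$, the size at which edges become recoverable. Define
$$r_k=\frac{k-1}{2k}\quad(k=1,2,3),\qquad r_k=\frac{(\sqrt{k+1}-1)^2}{k}\quad(k\ge3),\qquad r_\infty=1.$$

**Theorem 2.** *(Degree averages) Let $\mu^2=2r\log p$ and $\log p\le\Delta=p^{o(1)}$. Consider the networks in $\mathcal N_0(\mu)$ with maximum degree at most $\Delta$. Let $g$ be a fixed non-constant function on $\{0,1,2,\dots\}$ with at most polynomial growth. Let $k$ be its degree if $g$ is a polynomial, and let $k=\infty$ otherwise.*

**(a)** *If $r>r_k$, then $A_g$ is estimable.*

**(b)** *If $r<r_k$, then $A_g$ is not estimable.*

| $k$ | 1 | 2 | 3 | 4 | 8 | 15 | 24 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
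| $r_k$ | 0 | 1/4 | 1/3 | 0.382 | 1/2 | 3/5 | 2/3 | 1 |

For $r_k<r<r_{k+1}$, the estimable averages are exactly the linear combinations of the moments of order at most $k$. For example, the variance of the degrees requires a quarter of the sample size needed for the edges. The proportion of nodes with at least ten neighbours requires all of it, to first order.

**Remark 1:** For finite $k$, the number $r_k$ solves $k\gamma(r)=1$, where
$$\gamma(r)=\max_{0\le u\le1}\{u-ru(1+u)\}=\begin{cases}1-2r,&0\le r\le1/3,\\ (1-r)^2/(4r),&1/3\le r\le1.\end{cases} \tag{7}$$
Informally, the data are worth as much as a random sample of the edges at rate $p^{-\gamma(r)}$. A moment of order $k$ can be learned when some stars with $k$ edges survive that sampling.

## 5. Consequences for Networks with Hubs

Our lower bounds use *random star forests*. Let $\nu$ be a distribution on $[0,B]$ with mean at most 2, where $1\le B=p^{o(1)}$. Let $m=\lfloor p/8\rfloor$.

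1. Nodes $1,\dots,m$ are centres. They receive independent rates $\lambda_i\sim\nu$.
2. Centre $i$ receives a Poisson$(\lambda_i)$ number of leaves. We also add a Poisson$(m)$ number of isolated nodes, called decoys.
3. The leaves and decoys take the next labels, in uniformly random order. All remaining nodes are isolated.
4. Centres and isolated nodes are independent standard normal variables. A leaf equals $\beta$ times its centre plus independent standard normal noise, where $\beta=(1+n^{-1/2})\mu/\sqrt n$.

We condition on the event that steps 1 and 2 use at most $3p/4$ nodes and that all degrees are at most $(B/2)\log p$. This event has probability $1-o(1)$, by Chebyshev's inequality and the Poisson tail bound. An edge at a centre of degree $d$ has partial correlation $\beta(1+d\beta^2)^{-1/2}$. Hence the resulting prior is supported on $\mathcal N_0(\mu)$ for large $p$. Write $\mathbf P_\nu$ for the marginal law of the data, and TV for total variation distance.

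**Corollary 1.** *Let $\mu^2=2r\log p$ with $0<r<1$, and let $J$ be an integer with $J\gamma(r)>1$. For every sequence of distributions $\nu$ as above, there are distributions $\nu'$ with at most $J$ atoms such that $\mathrm{TV}(\mathbf P_\nu,\mathbf P_{\nu'})\to0$.*

Take $\nu$ to be a power law truncated at $B$. Then no test can distinguish this star forest from one with finitely many types of centres. For $r<1/4$, two types suffice. The truncation matters, since the corollary does not cover hubs whose degree is a power of $p$.

The global clustering coefficient is six times the number of triangles, divided by $\sum_id_i(d_i-1)$.

**Corollary 2.** *In the setting of Theorem 2, restrict attention to networks with $\sum_id_i(d_i-1)\ge p/10$. The global clustering coefficient is estimable if $r>1/4$, and is not estimable if $r<1/4$.*

## 6. Conclusions

For sparse networks with weak edges, the degree distribution can be learned with slightly fewer observations than the edges. When the edges have a known common strength and the degrees are $p^{o(1)}$, each moment can be learned from a fixed fraction of that number, and we have identified the fraction. Below the edge threshold, however, finitely many moments are all that the data reveal about degree averages.

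The results are asymptotic, and several questions remain. Our estimators require weak edges, and those of Theorems 1(b) and 2(a) use the value of $\mu$. We have not determined the best constant in Theorem 1(c), or the behaviour at $r=r_k$. We also leave open the thresholds for non-local summaries, such as betweenness and average path length.

## Appendix

Below, $C$ and $c$ denote positive constants that do not depend on $p$ or on the network, and $p$ is large. Put $\delta=p^{-c_0}$, where $c_0=\min(\alpha/11,1/2)$. For pairs $e=\{i,j\}$, let $Z^*_e$ be independent $N(\mu_{ij},1)$ variables.

**Lemma 1.** *Assume Condition 2.*

*(a) For every set $F$ of at most $\log^4p$ pairs, and every measurable complex function $h$ with $|h|\le1$,*
$$|Eh(Z_F)-Eh(Z_F^*)|\le\delta\,E|h(Z^*_F)|+\exp(-\log^7p).$$

*(b) For every $N$ there is a constant $R$ with the following property. If two sets of at most $N$ nodes are at graph distance more than $R$, then the joint law of their data is within total variation distance $p^{-N}$ of the product of the two marginal laws.*

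**Proof of Lemma 1:** By scale invariance, assume that $\Sigma$ is a correlation matrix. Let $\Omega=(\rho_{ij})$, with zero diagonal, and let $\epsilon=n^{-3/10}$. The entries of $\Omega^l$ are at most $\epsilon^l$ in absolute value, and they vanish between nodes at distance more than $l$. The matrix $\Sigma$ is obtained by normalizing $(I-\Omega)^{-1}=\sum_l\Omega^l$, whose diagonal entries are $1+O(\epsilon^2)$. Therefore
$$\sqrt n\,\Sigma_{ij}=\mu_{ij}+O(n^{-1/10}),\qquad |\Sigma_{ij}|=O(\epsilon^{\operatorname{dist}(i,j)})\qquad(i\ne j).$$
The Kullback–Leibler divergence between the two laws in (b) is thus $O(n\epsilon^{2R+2})$. Pinsker's inequality proves (b).

For (a), let $S$ be the set of endpoints of $F$. Let $\Sigma_S$ and $\widehat\Sigma_S$ be the population and sample covariance matrices on $S$, and put $U=\sqrt n(\widehat\Sigma_S-\Sigma_S)$. The Wishart density of $U$ is proportional to
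$$\exp\Big\{\frac{n-|S|-1}{2}\log\det\big(I+n^{-1/2}\Sigma_S^{-1}U\big)-\frac{\sqrt n}{2}\operatorname{tr}(\Sigma_S^{-1}U)\Big\}.$$
Put $M=\log^4p$. When all entries of $U$ are at most $2M$ in absolute value, a second order expansion shows that the exponent is $-\operatorname{tr}(U^2)/4+O(\epsilon\log^Cp)$.

Change variables to $V_{ii}=U_{ii}$ and $V_{ij}=Z_{ij}-\mu_{ij}$, using
$$Z_{ij}=\frac{\sqrt n\,\Sigma_{ij}+U_{ij}}{\{(1+n^{-1/2}U_{ii})(1+n^{-1/2}U_{jj})\}^{1/2}}.$$
If the entries of either $U$ or $V$ are at most $2M$, then $U=V+O(n^{-1/10})$ entrywise, and the Jacobian is $1+O(n^{-1/2}\log^Cp)$. So on the cube $\max|V_{ij}|\le M$, the density of $V$ is a constant multiple of
$$\exp\Big(-\tfrac12\sum_{i<j}V_{ij}^2-\tfrac14\sum_iV_{ii}^2\Big)\{1+o(\delta)\}.$$
By Bernstein's inequality for $U$, the cube has probability at least $1-\exp(-cM^2)$. The same is true under the displayed Gaussian law. Hence the constant is the Gaussian normalizing constant times $1+o(\delta)$. Integrating $h$ over the cube and its complement gives (a). ∎

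Call a node *light* if its degree is at most $D=\lceil\log^3p\rceil$, and *heavy* otherwise.

**Lemma 2.** *Assume Condition 2. Let $F$ consist of all pairs that meet a given set of at most two light nodes. For $e\in F$, let $|h_e|\le1$, with $h_e=1$ on $[-t,t]$. Then*
$$\Big|E\prod_{e\in F}h_e(Z_e)-\prod_{e\in F}Eh_e(Z_e^*)\Big|\le C\delta.$$

**Proof of Lemma 2:** The set $F$ contains at most $2D$ edges and at most $2p$ non-edges. For a non-edge, write $h_e(Z_e)=1-u_e$, so that $|u_e|\le2\cdot1\{|Z_e|>t\}$. Expand the product over the non-edges, and keep the terms of order at most $K=\lceil\log p\rceil$.

Let $N$ be the number of non-edges in $F$ with $|Z_e|>t$. The truncation is exact if $N\le K$. Otherwise every set of at most $K$ of these pairs lies in a set of $K+1$ of them, so the error is at most
$$1+2^K\sum_{j\le K}\binom Nj\le4^{K+1}\binom N{K+1}.$$
By Lemma 1(a), the expected error is at most $C8^{K+1}/(K+1)!\le1/p$. The same bound holds for $Z^*$.

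A retained term of order $j$, multiplied by the product over the edges, involves at most $2D+K$ pairs. By Lemma 1(a), its means under $Z$ and $Z^*$ differ by at most $2^j\{\delta p^{-j}+\exp(-\log^7p)\}$. There are at most $(2p)^j/j!$ such terms. Summing over $j\le K$ completes the proof. ∎

**Lemma 3.** *For every $A\ge1$ there is a function $w_0$ that vanishes on $(-\infty,0]$ and satisfies*
$$|w_0|\le e^{700A^2},\qquad |E\,w_0(y+\xi)-1|\le e^{-A^2/8}\quad\text{for all }y\ge-A/2.$$

**Proof of Lemma 3:** Let $M=\lceil220A^2\rceil$. For $u\in(0,1]$, consider the interpolation nodes $z_j=(j+u)A/M$, $0\le j<M$, with Lagrange polynomials $\ell_j(\cdot\,;u)$. For $z\in[-A,0]$,
$$|\ell_j(z;u)|\le\frac{(2M)^{M-1}}{j!\,(M-1-j)!}\le(4e)^M.$$
Fourier inversion gives $|\varphi^{(M)}|\le M^{M/2}$. By the Lagrange remainder formula, for every real $y$ and every $z\in[-A,0]$,
$$\Big|\varphi(z-y)-\sum_j\ell_j(z;u)\varphi(z_j-y)\Big|\le\frac{M^{M/2}(2A)^M}{M!}\le e^{-M}.$$
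Define a function $v$, supported on $(0,A]$, by
$$v\{(j+u)A/M\}=\frac MA\int_{-A}^0\ell_j(z;u)\,dz.$$
Then $|v|\le M(4e)^M\le e^{3M}$. Integrating the remainder bound over $z$ and $u$ shows that $\int v(z)\varphi(z-y)\,dz$ is within $Ae^{-M}$ of $\int_{-A}^0\varphi(z-y)\,dz$.

Take $w_0=1_{(0,\infty)}+v$. Then $E\,w_0(y+\xi)$ is within $Ae^{-M}$ of $\Phi(A+y)$. For $y\ge-A/2$, both $Ae^{-M}$ and $1-\Phi(A+y)$ are at most $e^{-A^2/8}/2$. ∎

**Proof of Theorem 1(b) and (c):** We first show that Conditions 1 and 2, the inequalities (2), and $\omega\ge1/\log p$ together imply
$$E\|\widehat\pi-\pi\|_1\le C\Big(\eta+\frac{\Gamma}{\eta\log p}\Big). \tag{8}$$

*Step 1: the target of $\widehat G$.* Let
$$g_i(s)=\prod_{j\sim i}Eh_s(Z^*_{ij})=\prod_{j\sim i}\big[\{1-\eta\,\omega(\mu_{ij})-W(\mu_{ij})\}+W(\mu_{ij})(1-s)\big],$$
and put $G=p^{-1}\sum_ig_i$. By (2), the two coefficients in each factor are non-negative and sum to at most one. Hence
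$$G(s)=\sum_k\pi^*(k)(1-s)^k$$
for a non-negative vector $\pi^*$ of total mass at most one. The coefficient of $(1-s)^{d_i}$ in $g_i$ is at least $1-3\eta d_i$. Therefore
$$\|\pi^*-\pi\|_1\le6\eta\bar d. \tag{9}$$

*Step 2: estimation near $s=0$.* Fix $|s|\le s_0$. Then
$$|h_s(z)|\le1-(\eta/2)1\{|z|>t\},\qquad |b(s)|\le1,\qquad Eh_s(\xi)=1-b(s)/p.$$
Let $\psi_i=\prod_{j\ne i}h_s(Z_{ij})$, and define $\psi_i^*$ in the same way from $Z^*$.

If $i$ is heavy, bound $|\psi_i|$ using only $D$ of its edges. Since $(1-\eta\omega/2)^D\le1/p$, Lemma 1(a) gives $E|\psi_i|^2\le E|\psi_i|\le2/p$. Also $|g_i|\le1/p$.

If $i$ is light, then
$$E\psi_i^*=\{1-b(s)/p\}^{p-1-d_i}g_i=e^{-b(s)}g_i+O(D/p).$$
For distinct $i$ and $i'$, the variables $\psi_i^*$ and $\psi_{i'}^*$ share only $Z^*_{ii'}$. Their covariance is therefore $O(1/p)$ unless $i\sim i'$, and it is always $O(1)$. By Lemma 2, the first and second moments of the light $\psi_i$, including the mixed moments, are within $C\delta$ of those of the $\psi_i^*$. Since the average degree is bounded, we obtain
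$$E|\widehat G(s)-G(s)|^2\le C\delta.$$

*Step 3: extrapolation.* Let $\|\cdot\|$ be the normalized $L^2$ norm on the circle $|s|=s_0$. With probability at least $1-C\delta^{1/2}$, we have $\|\widehat G-G\|\le\delta^{1/4}$. Work on this event, and put
$$H(z)=\sum_k\{\widehat\pi(k)-\pi^*(k)\}z^k.$$
The vector $\pi^*$ is feasible in (5), so $\|H(1-\cdot)\|\le2\delta^{1/4}$. The Cauchy–Schwarz inequality for Taylor coefficients gives $|H(z)|\le3\delta^{1/4}$ for $|1-z|\le s_0/2$. Also $|H|\le2$ on the unit disc.

The map $v=(1+z)/(1-z)$ sends the unit disc to the right half-plane. On the line $\operatorname{Re}v=4/s_0$ we have $|1-z|\le s_0/2$. On the disc $|z|\le1/2$ we have $1/3\le\operatorname{Re}v\le3$. Hadamard's three-lines theorem therefore gives $|H(z)|\le3\delta^{s_0/48}$ for $|z|\le1/2$. By Cauchy's estimate,
$$|\widehat\pi(k)-\pi^*(k)|\le3\cdot2^k\delta^{s_0/48}.$$

Let $K=\lfloor c_0s_0(\log p)/96\rfloor$. The sum of these errors over $k\le K$ is at most $6\exp(-c_0s_0\log p/96)$. Since $\widehat\pi$ has mass at most one, Markov's inequality gives
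$$\|\widehat\pi-\pi\|_1\le2\sum_{k\le K}|\widehat\pi(k)-\pi(k)|+\frac{2\bar d}{K+1}.$$
Together with (9) and $s_0=\eta/(2\Gamma)$, this proves (8).

*Step 4: the weights.* For part (b), Condition 3 gives
$$0\le\omega(\mu_{ij})-\omega\le n^{-1/4}\log p\le\eta\,\omega$$
on every edge. So the weights (3) satisfy (2), and (8) gives the stated rate.

For part (c), apply Lemma 3 with $A=\sqrt{\log\log p}/53$. Set
$$\eta=2e^{-A^2/8},\qquad \Gamma=(\log p)^{1/4},\qquad w(z)=(1-2\eta)\{w_0(z-t)+w_0(-z-t)\}.$$
Then $|w|\le\Gamma$. For $x\ge t-A/2$, the second summand contributes at most $\Gamma/p$ to $|W(x)|$. Hence $W(x)/(1-2\eta)$ lies in $[1-\eta,1+\eta]$. As $W$ is even, (2) holds whenever $\mu\ge t-A/2$. In that case $\omega\ge\Phi(-A/2)\ge1/\log p$. The right side of (8) tends to zero, which proves (c) with $c=1/106$. ∎

**Preliminaries for the lower bounds.** Consider a random star forest. We drop the conditioning in its definition, which changes total variation distances by $o(1)$. Given the data $x=(x_1,\dots,x_m)$ of the centres and the rates $\lambda$, the data vectors of the leaves and decoys form a Poisson process $\Pi$ on $\mathbb R^n$. Its intensity is
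$$M_\lambda=mQ_0+\sum_{i=1}^m\lambda_iQ_i,\qquad Q_0=N(0,I_n),\qquad Q_i=N(\beta x_i,I_n).$$
The full data set can be generated from $(x,\Pi)$ without knowing $\nu$. It is therefore enough to compare the laws $\mathbf P^x_\nu$ of $\Pi$ given $x$.

By Bernstein's inequality, with probability $1-o(1)$ the centres satisfy
$$\mu_i:=\beta\|x_i\|=\mu+O(n^{-1/3}),\qquad \beta^2\max_{i\ne j}|\langle x_i,x_j\rangle|\le\log2.$$
We fix such an $x$. Let $L_i=dQ_i/dQ_0$. Under $Q_i$, the variable $\log L_i$ is $N(\mu_i^2/2,\mu_i^2)$.

We need two bounds on $L_i$. First, let $\ell=p/\log^4p$, so that $\log\ell=t^2/2-O(\log\log p)$. For all $y>0$,
$$\frac{\log\ell}{y}-\frac y2=t-y+\frac{(t-y)^2/2-O(\log\log p)}{y}\ge t-y-O\Big(\frac{\log\log p}{t}\Big),$$
as is seen by treating $y\le t/2$ and $y>t/2$ separately. Hence
$$Q_i(L_i>\ell)\le\Phi\Big\{\mu-t+O\Big(\frac{\log\log p}{t}\Big)\Big\}. \tag{10}$$
Second, suppose that $\mu^2=2r\log p$ with $r<1$. For $0\le u\le1$ we have $m+L_i\ge m^uL_i^{1-u}$ and $\int L_i^{1+u}dQ_0=\exp\{u(1+u)\mu_i^2/2\}$. By (7),
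$$\int\frac{L_i^2}{m+L_i}\,dQ_0\le p^{-\gamma(r)+o(1)}. \tag{11}$$

Finally, let $M$ be a finite intensity and let $f\ge-1$ be bounded. The likelihood ratio of the Poisson process with intensity $(1+f)M$ to the one with intensity $M$ is
$$\Lambda_f=e^{-\int f\,dM}\prod_{y\in\Pi}\{1+f(y)\},\qquad\text{and}\qquad E_M\Lambda_f\Lambda_{f'}=\exp\Big(\int ff'\,dM\Big). \tag{12}$$
The second identity follows from the Poisson generating functional.

**Lemma 4.**

*(a) Suppose that $\nu$ and $\nu'$, on $[0,B]$, have the same moments of all orders below $K$. Let $v=B^2\max_i\int L_i^2/(m+BL_i)\,dQ_0$. Then*
$$\mathrm{TV}(\mathbf P^x_\nu,\mathbf P^x_{\nu'})\le m\Big(\sum_{k\ge K}\frac{v^k}{k!}\Big)^{1/2}.$$

*(b) Let $k\ge2$, and let $\chi$ be a smooth function with compact support in $(1,2)$ and $|\chi^{(k)}|\le1/2$. Let $\nu$ be uniform on $[1,2]$, and let $\nu'$ have density $1+\chi^{(k)}$ there. Let $v=\max_i\int L_i^2/(m+L_i)\,dQ_0$. Then*
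$$\mathrm{TV}(\mathbf P^x_\nu,\mathbf P^x_{\nu'})\le2\|\chi\|_\infty\{k!\,(mv^k+2^k)\}^{1/2}.$$

**Proof of Lemma 4:** For (a), change the distribution of one rate $\lambda_i$ at a time, and condition on the other rates. Let $M$ be the intensity obtained by setting $\lambda_i=B$, and put $q=dQ_i/dM$. A rate $\lambda$ corresponds to $f=(\lambda-B)q$ in (12). Since $M\ge mQ_0+BQ_i$, the number $V=\int q^2dM$ is at most $v/B^2$. By (12),
$$E_M\Big\{\int\Lambda_{(\lambda-B)q}\,d(\nu-\nu')\Big\}^2=\sum_{k\ge0}\frac{V^k}{k!}\Big\{\int(\lambda-B)^k\,d(\nu-\nu')\Big\}^2\le\sum_{k\ge K}\frac{v^k}{k!}.$$
The square root bounds the total variation distance for one change. Summing over the $m$ changes proves (a).

For (b), changing one rate at a time would lose the sharp exponent, so we move all rates together. Let $\nu_u$ have density $1+u\chi^{(k)}$, for $0\le u\le1$. Fix a test $T(\Pi)\in[0,1]$, and let $F(\lambda)$ be its mean under the intensity $M_\lambda$. By (12), $F$ is smooth. Integrating by parts $k$ times in each coordinate gives
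$$\frac d{du}\int F\,d\nu_u^{\otimes m}=(-1)^k\int\sum_{i=1}^ma_i\,\partial_i^kF\ d\nu_u^{\otimes m},\qquad a_i=\frac{\chi(\lambda_i)}{1+u\chi^{(k)}(\lambda_i)}.$$
Here $|a_i|\le2\|\chi\|_\infty$.

Fix $\lambda\in[1,2]^m$. Put $q_i=dQ_i/dM_\lambda\in[0,1]$ and $V_{ij}=\int q_iq_j\,dM_\lambda$. Let $Y_i$ be the $k$th derivative of $\Lambda_{sq_i}$ at $s=0$. Differentiation under the expectation is valid because the number of points of $\Pi$ has all exponential moments. It gives
$$\partial_i^kF=E(TY_i),\qquad E(Y_iY_j)=k!\,V_{ij}^k,$$
where the second identity comes from (12). By the Cauchy–Schwarz inequality,
$$\Big|\sum_ia_i\,\partial_i^kF\Big|\le2\|\chi\|_\infty\Big(k!\sum_{i,j}V_{ij}^k\Big)^{1/2}.$$
We have $V_{ii}\le v$. For $i\ne j$,
$$V_{ij}\le m^{-1}\int L_iL_j\,dQ_0=m^{-1}e^{\beta^2\langle x_i,x_j\rangle}\le2/m.$$
So $\sum_{i,j}V_{ij}^k\le mv^k+2^k$. Integrating over $u$ and taking the supremum over $T$ proves (b). ∎

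We use Lemma 4 through the usual testing argument. Suppose that, under two priors, a quantity concentrates around values that are a fixed distance apart, and that the laws of the data are within total variation distance $1/2+o(1)$. Then the quantity is not estimable.

**Proof of Theorem 1(a):** Suppose that $\omega\le C_0/\log p$. The normal quantile of level $C_0/\log p$ has size $O(\sqrt{\log\log p})$. Hence (10) gives $Q_i(L_i>\ell)\le2C_0/\log p$.

Let $K=\lceil2\log p\rceil$ and $B=aK^2$, where $a\in(0,1]$ is a constant. Splitting the integral in Lemma 4(a) at $L_i=\ell$ gives
$$v\le B\max_iQ_i(L_i>\ell)+\frac{B^2\ell}{m}\le\frac{2C_0aK^2}{\log p}+O(1).$$
Fix $a$ so small that $v\le e^{-3}K$. If $\nu$ and $\nu'$ share their moments below order $K$, then Lemma 4(a) bounds the total variation distance by $2me^{-K}=o(1)$.

To construct these distributions, let $\mathcal U=\{1^2,2^2,\dots,K^2\}\cup\{2,3\}$, and define
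$$c_u=\prod_{u'\in\mathcal U\setminus\{u\}}\frac{u'}{u'-u},\qquad \sigma=\delta_0-\sum_{u\in\mathcal U}c_u\delta_{au},$$
where $\delta_y$ is the point mass at $y$. The $c_u$ are the Lagrange weights for evaluation at zero, so $\sigma$ annihilates all polynomials of degree at most $K+1$. Direct calculation gives
$$|c_{j^2}|=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\cdot\frac{6}{|(j^2-2)(j^2-3)|}\le\frac{C}{j^4}.$$
The weights $c_2$ and $c_3$ are bounded, because the products $\prod_jj^2/|j^2-u|$ converge for $u=2,3$. Thus $\int(1+\lambda)\,d|\sigma|\le C_1$ for an absolute constant $C_1$.

Let $\nu$ and $\nu'$ be $\sigma_+/C_1$ and $\sigma_-/C_1$, each completed to a probability distribution by an atom at zero. The two added atoms have equal mass. The distributions have means at most one and share their moments below order $K$.

Let $E_u$ be independent standard exponential variables. The partial fraction formula for a sum of exponential variables gives
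$$\int e^{-\lambda}d\sigma=1-\sum_uc_ue^{-au}=P\Big(\sum_{u\in\mathcal U}\frac{E_u}u\le a\Big).$$
This probability is bounded below uniformly in $K$. Indeed, the terms beyond a fixed index sum to at most $a/2$ with probability at least $1/2$, by Markov's inequality. The finitely many other terms sum to at most $a/2$ with positive probability.

Under the prior with rate distribution $\nu$, Chebyshev's inequality gives
$$\pi(0)=1-\frac18\int(1-e^{-\lambda}+\lambda)\,d\nu+o_P(1).$$
The values for $\nu$ and $\nu'$ are therefore a fixed distance apart, and $\pi(0)$ is not estimable. ∎

**Proof of Proposition 1:** Use the random star forest in which every rate equals one. It has at least $p/10$ edges with probability $1-o(1)$, and we condition on this as well. All the conditioning changes the expectations below by $o(p)$.

Given $(x,\Pi)$, a point $y\in\Pi$ is a leaf of centre $i$ with probability
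$$\frac{L_i(y)}{m+\sum_jL_j(y)}\le\frac{L_i(y)}m.$$
So the selected pairs with $L_i(y)\le\ell$ contain at most $Cp\ell/m=o(p)$ true edges in expectation. The expected number of true edges with $L_i(y)>\ell$ is $\sum_iQ_i(L_i>\ell)$. This is $o(p)$ by (10), because $\omega\to0$ implies $\mu-t\to-\infty$. ∎

**Proof of Theorem 2(b):** There is nothing to prove for $k=1$. If $k=\infty$, replace it by a finite $k\ge2$ with $r<r_k$. In all cases $k\gamma(r)>1$, and $g$ is not a polynomial of degree less than $k$.

For a rate distribution $\nu$ on $[1,2]$, the degrees are at most $\log p\le\Delta$, and
$$A_g=g(0)+\frac18\int f\,d\nu+o_P(1),\qquad f(\lambda)=Eg(N_\lambda)-g(0)+\lambda\{g(1)-g(0)\},$$
where $N_\lambda$ is Poisson$(\lambda)$. With $\nabla$ denoting the forward difference, $f^{(k)}(\lambda)=E\nabla^kg(N_\lambda)$. This is an entire function of $\lambda$, and it is not identically zero because $\nabla^kg$ is not.

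Choose a smooth $\chi_0$, with compact support in $(1,2)$, such that $\int f^{(k)}\chi_0\ne0$. Apply Lemma 4(b) with $\chi=\epsilon\chi_0$. By (11), $mv^k\to0$. So for a small fixed $\epsilon>0$, the total variation distance is at most $1/2$. The two limiting values of $A_g$ differ by $(\epsilon/8)\,|\int f^{(k)}\chi_0|>0$. ∎

**Proof of Theorem 2(a):** Take $\tau=\sqrt{2q\log p}$, with $q$ specified below. By Lemma 1(a) and Gaussian tail bounds,
$$\omega_0=p^{-q+o(1)},\qquad \omega_1=p^{-\vartheta+o(1)},\qquad \vartheta=(\sqrt q-\sqrt r)_+^2.$$

*The case $k=\infty$.* Choose $1<q<r$. By Lemma 1(a), the thresholded graph has $O(p^{1-c})$ false or missing edges in expectation. Truncate its degrees at $\Delta$ and substitute them into $A_g$. The expected error is $O(p^{-c}\Delta^C)=o(1)$.

*Two moment bounds.* Now let $k$ be finite. Since $g$ is a linear combination of the falling factorials of order at most $k$, it suffices to show that
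$$\frac{T_j}{p\omega_1^j}-\frac1p\sum_i(d_i)_j\to0\quad\text{in probability},\qquad 1\le j\le k.$$
We take $q=r$ for $k=1$, $q=1$ for $k=2$, and $q=1+1/k$ for $k\ge3$. In each case $\omega_0\le p^{-c}\omega_1$.

Write $\omega_e=\omega_1$ for an edge and $\omega_e=\omega_0$ for a non-edge. For a bounded number of distinct pairs and integers $a_e\ge1$, Lemma 1(a) and Condition 3 give
$$E\prod_e|B_e-\omega_0|^{a_e}\le C\prod_e\omega_e. \tag{13}$$
For $j$ distinct true edges they also give
$$E\prod_e(B_e-\omega_0)=\{1+O(p^{-c})\}\,\omega_1^j. \tag{14}$$

Apply Lemma 1(b) with $N=2k+3$. Call two nodes *near* if their distance is at most $R$. Each node is near $p^{o(1)}$ nodes, including itself. The *clusters* of a list of nodes are the connected components of this relation. There are at most $p^{h+o(1)}$ lists of a given bounded length with $h$ clusters.

Consider a product of factors $B_e-\omega_0$. Suppose that some node occurs in just one factor and is near no other node of the product. Then the product has mean $O(p^{-N})$. To see this, replace the data of that node by an independent copy, and use its spherical symmetry and the definition of $\omega_0$. Likewise, two products whose node sets are not near each other have covariance $O(p^{-N})$. All such terms are negligible in the sums below.

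*The case $k=1$.* Here $\omega_1\ge1/2$. Only near pairs contribute to the mean, so (13) and (14) give $ET_1=\omega_1\sum_id_i+o(p)$. A non-negligible covariance between two pairs has one of two forms. Either all four endpoints lie in one cluster, or both pairs join the same two clusters. Hence
$$\operatorname{Var}T_1\le p^{1+o(1)}+p^{2+o(1)}\omega_0=o(p^2).$$

*The mean for $k\ge2$.* The condition $r>r_k$ gives $\vartheta<1/4$ when $k=2$, and $\vartheta<1/k$ when $k\ge3$. Also $p\omega_0\le1$.

Fix the centre $i$ in (6). In a non-negligible term, each cluster that does not contain $i$ has $a\ge2$ nodes, none adjacent to $i$. Summing the bound (13) over the positions of this cluster gives a factor
$$p^{1+o(1)}\omega_0^a\le p^{-a/2+o(1)}\le p^{-c}\omega_1^a.$$
The cluster of $i$ has $p^{o(1)}$ positions, and each non-neighbour in it contributes $\omega_0\le p^{-c}\omega_1$. So only lists consisting of neighbours of $i$ matter. By (14) and $\Delta=p^{o(1)}$,
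$$\frac{ET_j}{p\omega_1^j}=\frac1p\sum_i(d_i)_j+o(1).$$

*The variance for $k\ge2$.* Put $\zeta=p\omega_0+\omega_1\le2$. Two stars with a non-negligible covariance share a cluster. If their nodes form $h$ clusters, then at least $h-1$ of their distinct pairs join different clusters, and these pairs are non-edges. Together the stars have at least $j$ distinct pairs, and each $\omega_e$ is at most $\zeta$. By (13), the stars with $h$ clusters contribute at most $p^{1+o(1)}\zeta^j$ in total. Since $\zeta\ge\omega_1^2$,
$$\operatorname{Var}\Big(\frac{T_j}{p\omega_1^j}\Big)\le p^{-1+o(1)}\Big(\frac{\zeta}{\omega_1^2}\Big)^k.$$
For $k=2$, this is at most $p^{-1+4\vartheta+o(1)}$. For $k\ge3$ we have $p\omega_0=p^{-1/k+o(1)}\le\omega_1$, so it is at most $p^{-1+k\vartheta+o(1)}$. Both bounds tend to zero. ∎

**Proof of Corollary 1:** Gaussian quadrature gives a distribution $\nu'$ on $[0,B]$, with at most $J$ atoms, whose moments below order $2J$ agree with those of $\nu$. By (11), the quantity $v$ in Lemma 4(a) is at most $p^{-\gamma(r)+o(1)}$. The total variation distance is therefore at most $2mv^J+o(1)=o(1)$. ∎

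**Proof of Corollary 2:** Let $r>1/4$ and take $q=1$, so that $p\omega_0\le1$ and $\omega_1\ge p^{-1/4+c}$. The denominator of the coefficient, divided by $p$, is estimated by $T_2/(p\omega_1^2)$.

For the numerator, count the triangles in the thresholded graph and divide by $p\omega_1^3$. By Lemma 1(a), the expected number of these triangles that contain a false edge is at most
$$C(p\Delta^2\omega_0+p^2\Delta\omega_0^2+p^3\omega_0^3)=p^{o(1)}=o(p\omega_1^3).$$
There are at most $p^{1+o(1)}$ true triangles. Each is retained with probability $\{1+O(p^{-c})\}\omega_1^3$. Edge-disjoint triangles have retention indicators with covariance $O(\delta\omega_1^6)$, and each triangle shares an edge with $p^{o(1)}$ others. So the normalized count of retained true triangles has variance at most
$$p^{o(1)}\{\delta+(p\omega_1^3)^{-1}\}=o(1).$$
Both normalized counts are thus estimable. Their ratio is estimable because it is bounded and its denominator is at least $1/10$.

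Let $r<1/4$. Use the two priors from the proof of Theorem 2(b) with $g(d)=d(d-1)$. Under both, place $\lfloor p/12\rfloor$ disjoint triangles, with partial correlations $\mu/\sqrt n$, on the last quarter of the nodes. This does not increase the total variation distance, and the networks lie in the required class with probability $1-o(1)$. The clustering coefficient converges to $4/(4+\int\lambda^2d\nu)$, which differs between the two priors. ∎
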